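\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Incubation--Outbreak Transition\\ in a Minimal Model of Social Norm Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Cianfanelli, Como and Mei recently proposed a planar model for the spread of a social norm through silent supporters and vocal advocates. Assuming that the mobilization rate exceeds the fatigue rate, they determined the limit of every trajectory. They also proved that a trajectory passing the tipping point at a small level $\eps>0$ above the critical orbit incubates for a time at least of order $\eps^{-1/2}$. We give short, self-contained proofs of both theorems under the same assumptions. We write each orbit as a quotient in which the derivative of the numerator, divided by that of the denominator, is the signed distance from the tipping point. The limit of a trajectory then follows from a sign check and l'H\^opital's rule, and the incubation bound from one change of variable. The same computation gives the exact leading constant of the incubation time as $\eps\to0^+$.
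\end{abstract}

\section{Introduction}

\subsection{Background}

A new norm can keep gaining private support while its public advocacy fades. Once the silent supporters are numerous enough, the few remaining advocates mobilize them faster than fatigue sets in, and the movement returns. Wang, Cianfanelli, Como and Mei \cite{WCCM} describe this process by two differential equations and call the quiet phase \emph{incubation}.

Their analysis leads to two theorems, both for the regime in which the mobilization rate exceeds the fatigue rate. The first decides which initial conditions produce an outbreak \cite[Theorem~5.2]{WCCM}. The second bounds the incubation time from below near the boundary of that set \cite[Theorem~5.3]{WCCM}. Our purpose is to simplify the proofs of both.

\subsection{Literature Review}

The closest work is \cite{WCCM} itself, to which the model, its invariant of motion and the two theorems are due. The proofs there rest on closed formulas for the level curves of the invariant, which take two forms according to the parameters. A five-part lemma, proved in an appendix, classifies the convexity of these curves, computes their stationary point, and bounds its height by differentiating twice with respect to the level. Convergence is proved on three invariant regions separately, using the list of equilibria and a two-sided comparison with logistic equations.

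A closely related phenomenon occurs in epidemics with reinfection. For the SIRI model, Pagliara, Dey and Leonard \cite{PDL} established a bistable regime, found the critical initial fraction of infected individuals, and showed that resurgence can follow an arbitrarily long delay. Pagliara and Leonard \cite{PL} studied the network version.

Two classical ideas enter our argument. The reduction of an epidemic model to a scalar equation along an orbit goes back to Kermack and McKendrick \cite{KM}. The inverse square-root law for the passage through a saddle-node bottleneck, together with the rescaling that explains it, is standard; see Strogatz \cite[Section~4.3]{Strogatz} and Kuehn \cite{Kuehn}.

\subsection{Statement of Contribution}

Our simplification consists in never evaluating the integral that defines the invariant. With $x$ the fraction of supporters, $y$ the fraction of advocates and $c$ the tipping value of $x$, we write the orbits as
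$$
y=\frac{\eps+U(x)}{m(x)}\,,\qquad U'(x)=(x-c)\,m'(x)\,,\qquad U(c)=0\,,
$$
where $m$ is a positive, increasing integrating factor. In this form one sees at once that $U$ is non-negative with a double zero at $c$, and that $U'/m'\to1-c$ as $x\to1$.

This has three consequences when the mobilization rate exceeds the fatigue rate. First, the convergence theorem needs neither the list of equilibria nor a comparison argument. Second, the incubation theorem needs no convexity analysis, no formula for the stationary point and no estimate of its height. Neither proof splits into cases according to the parameters. Third, the shorter argument gives more, namely an asymptotic equivalent of the incubation time as $\eps\to0^+$. We use only one-variable calculus and the basic existence and uniqueness theory of differential equations. No result of \cite{WCCM} is assumed.

\subsection{Organization}

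Section~\ref{sec:model} recalls the model and Section~\ref{sec:basic} checks that it is well posed. Section~\ref{sec:H} derives the formula for the orbits. The two theorems are proved in Section~\ref{sec:beh}, and Section~\ref{sec:conclusion} contains closing comments.

\section{Model Set-up and Notations}\label{sec:model}

In the model of \cite{WCCM}, a fraction $x$ of the population supports the norm and a fraction $y\le x$ advocates it in public. Advocates convert non-supporters at a rate normalized to one, mobilize silent supporters at rate $\beta>0$, and fall silent through fatigue at rate $\gamma>0$. Throughout the paper we assume $\beta>\gamma$, and we put
$$
c=\frac\gamma\beta\in(0,1)\,,\qquad y^*=1-c\,.
$$
The equations and their state space are
\begin{equation}\label{sys}
\begin{cases}
\dot x=(1-x)\,y\,,\\
\dot y=\beta\,(x-c-y)\,y\,,
\end{cases}
\qquad A=\{(x,y)\in\R^2:0\le y\le x\le1\}\,.
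\end{equation}
We write $(x_0,y_0)$ for the initial condition.

\section{Basic Properties}\label{sec:basic}

We first record that solutions exist for all times and respect the constraints.

\begin{proposition}\label{prop:basic}
For every $(x_0,y_0)$ in $A$, model \eqref{sys} has a unique solution, which stays in $A$ for all $t\ge0$. Each of $1-x(t)$ and $y(t)$ is either always zero or always positive.
\end{proposition}

\begin{proof}
The vector field is polynomial, so there is a unique maximal solution. Along it, each of $1-x$ and $y$ solves a scalar linear homogeneous equation, and hence keeps its initial sign. The difference $z=x-y$ satisfies $\dot z+\beta yz=(1-x+\gamma)y\ge0$, so it stays non-negative. The solution therefore remains in the compact set $A$ and is defined for all $t\ge0$.
\end{proof}

\section{Invariant of Motion}\label{sec:H}

We now introduce the invariant of \cite{WCCM} in the form on which both proofs rely.

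\begin{definition}\label{def:E}
For $x$ in $[0,1)$ and $y,\eps$ in $\R$, let
$$
m(x)=(1-x)^{-\beta}\,,\qquad U(x)=\int_c^x(u-c)\,m'(u)\,du\,,
$$
$$
E(x,y)=m(x)\,y-U(x)\,,\qquad g_\eps(x)=\frac{\eps+U(x)}{m(x)}\,.
$$
\end{definition}

Since $m'>0$, the function $U$ decreases strictly on $[0,c]$, vanishes at $c$, and increases strictly on $[c,1)$. By the mean value theorem for integrals,
\begin{equation}\label{eq:U}
U(x)=\tfrac12\,m'(\xi)\,(x-c)^2\qquad\text{for some $\xi$ between $c$ and $x$.}
\end{equation}

\begin{proposition}\label{prop:E}
Let $(x_0,y_0)$ in $A$ have $x_0<1$, and let $\eps=E(x_0,y_0)$. Then, for all $t\ge0$,
\begin{equation}\label{eq:scalar}
y=g_\eps(x)\,,\qquad \dot x=(1-x)\,g_\eps(x)\,.
\end{equation}
\end{proposition}

\begin{proof}
Along the solution we have $\dot m=\beta ym$, and so
$$
\frac{d}{dt}(my)=\beta my^2+\beta m\,(x-c-y)\,y=(x-c)\,\dot m=\dot U\,.
$$
Thus $E$ stays equal to $\eps$, which gives \eqref{eq:scalar}.
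\end{proof}

\begin{remark}\label{rem:dictionary}
This remark serves only to match our notation with that of \cite{WCCM}. The invariant used there is $H_\beta(x,y)=(y-y^*)\,m(x)+P(x)$, where $P(x)=-\ln(1-x)$ if $\beta=1$ and $P(x)=-\frac{\beta}{1-\beta}(1-x)^{1-\beta}$ otherwise. In both cases $P'=(1-x)m'$. Hence $H_\beta$ and $E$ have the same gradient $\big((y+c-x)m',\,m\big)$, and
$$
E(x,y)=H_\beta(x,y)-H_\beta(c,0)\,.
$$
Solving $E=\eps$ for $y$ gives $g_\eps(x)=y^*+(1-x)^\beta\big(H_\beta(c,0)+\eps-P(x)\big)$. Written out, this is the function called $g_\eps$ in \cite{WCCM}.
\end{remark}

The incubation theorem is stated in terms of the stationary point of $g_\eps$. For its proof it is enough to know that this point is within $\eps$ of $c$.

\begin{lemma}\label{lem:hat}
For $0<\eps<y^*$, the function $g_\eps$ has exactly one stationary point $\hat x_\eps$ in $[0,1)$, and $c<\hat x_\eps\le c+\eps$.
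\end{lemma}

\begin{proof}
Integration by parts gives $U(x)=(x-c)m(x)-\int_c^xm(u)\,du$. Therefore
\begin{equation}\label{eq:gprime}
g_\eps'(x)=\frac{m'(x)}{m(x)}\big(x-c-g_\eps(x)\big)=\frac{m'(x)}{m(x)^2}\Big(\int_c^xm(u)\,du-\eps\Big)\,.
\end{equation}
Since $m\ge1$, the last factor is strictly increasing, negative at $c$, and non-negative at $c+\eps<1$.
\end{proof}

\section{Asymptotic and Transient Behavior}\label{sec:beh}

Both theorems are now statements about the scalar equation \eqref{eq:scalar}. The first says where its solution stops, and the second how slowly it passes $c$.

\subsection{Asymptotic Behavior}

The following set turns out to consist of the initial conditions from which advocacy dies out.

\begin{definition}
Let
$$
A_s=\{(x,y)\in A: x\le c,\ y\le g_0(x)\}\cup\{(x,y)\in A:y=0\}\,.
$$
\end{definition}

The next statement is \cite[Theorem~5.2]{WCCM}. By Remark~\ref{rem:dictionary}, it reads the same with $H_\beta$ in place of $E$.

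\begin{theorem}\label{thm:limit}
Let $\beta>\gamma$, and consider the solution of \eqref{sys} starting from $(x_0,y_0)$ in $A$.
\begin{enumerate}
\item[(i)] If $(x_0,y_0)\in A_s$, the solution converges to a point $(x^*,0)$. Here $x^*=x_0$ when $y_0=0$. When $y_0>0$, $x^*$ is the smallest root in $[0,1)$ of $E(x^*,0)=E(x_0,y_0)$.
\item[(ii)] If $(x_0,y_0)\notin A_s$, the solution converges to $(1,y^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $y_0=0$, the solution is constant. If $y_0>0$ and $x_0=1$, the initial condition is outside $A_s$, $x\equiv1$, and the logistic equation $\dot y=\beta(y^*-y)y$ gives $y\to y^*$.

Now let $y_0>0$, $x_0<1$ and $\eps=E(x_0,y_0)$. Then $y=g_\eps(x)>0$ at all times, and $x$ increases strictly to a limit $x^*\le1$. Moreover,
\begin{equation}\label{eq:stop}
x^*=1\qquad\text{or}\qquad g_\eps(x^*)=0\,,
\end{equation}
since otherwise, by \eqref{eq:scalar}, the derivative of the bounded function $x$ would have a non-zero limit.

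(i) Here $x_0\le c$ and $\eps\le0$. As $g_\eps(c)\le0$, the function $x$ never takes the value $c$, so $x^*\le c$. By \eqref{eq:stop}, $y\to g_\eps(x^*)=0$, and thus $E(x^*,0)=\eps$. There is no smaller root, because $E(\cdot,0)=-U$ is strictly increasing on $[0,c]$.

(ii) Here $\eps>0$ or $x_0>c$. In either case $\eps+U>0$ on $[x_0,1)$: in the first because $U\ge0$, and in the second because $\eps+U$ increases from the value $m(x_0)y_0>0$. So $x^*=1$ by \eqref{eq:stop}. Since $m(x)\to+\infty$ as $x\to1$, l'H\^opital's rule gives
\[
\lim_{t\to+\infty}y(t)=\lim_{x\to1^-}\frac{\eps+U(x)}{m(x)}=\lim_{x\to1^-}\frac{(x-c)\,m'(x)}{m'(x)}=y^*\,.\qedhere
\]
\end{proof}

\subsection{Transient Behavior}

Following \cite{WCCM}, we measure incubation by the time that $x$ spends in the window
$$
I_\eps=[\hat x_\eps-\sqrt\eps,\ \hat x_\eps+\sqrt\eps]\,.
$$
By Lemma~\ref{lem:hat}, this window lies in $[0,1)$ for small $\eps>0$ and shrinks to $c$ as $\eps\to0^+$. Take an initial condition $(x_0,g_\eps(x_0))$ in $A$ with $x_0\le\hat x_\eps-\sqrt\eps$. The speed in \eqref{eq:scalar} is continuous and positive on $[0,1)$, so there are unique times $t_\eps^\pm$ at which $x=\hat x_\eps\pm\sqrt\eps$. The constants of \cite[Theorem~5.3 and Appendix]{WCCM} are
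$$
K_\eps=\frac12\max_{x\in I_\eps}g_\eps''(x)\,,\qquad G_\eps=\frac{2}{(y^*)^\beta+K_\eps}\,.
$$
The first assertion below is \cite[Theorem~5.3]{WCCM}. We obtain it from the sharper statement \eqref{eq:sharp}.

\begin{theorem}\label{thm:incubation}
Let $\beta>\gamma$. For all sufficiently small $\eps>0$ and every initial condition $(x_0,g_\eps(x_0))$ in $A$ with $x_0\le\hat x_\eps-\sqrt\eps$,
\begin{equation}\label{eq:bound}
t_\eps^+-t_\eps^-\ge\frac{G_\eps}{\sqrt\eps}\,,
\end{equation}
and $G_\eps$ has a positive limit as $\eps\to0^+$. More precisely, $t_\eps^+-t_\eps^-$ does not depend on $x_0$ and, with $K_0=\beta/(2y^*)$,
\begin{equation}\label{eq:sharp}
\lim_{\eps\to0^+}\sqrt\eps\,(t_\eps^+-t_\eps^-)=\frac1{y^*}\int_{-1}^1\frac{ds}{(y^*)^\beta+K_0s^2}\ >\ \frac{2}{(y^*)^\beta+K_0}=\lim_{\eps\to0^+}G_\eps\,.
\end{equation}
\end{theorem}

\begin{proof}
Parametrize $I_\eps$ by $x=\hat x_\eps+\sqrt\eps\,s$ with $|s|\le1$, and let $\eps\to0^+$. By Lemma~\ref{lem:hat}, $x\to c$ and $(x-c)/\sqrt\eps\to s$, uniformly in $s$. Hence \eqref{eq:U} gives, again uniformly,
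$$
\frac{g_\eps(x)}{\eps}=\frac{1+\frac12m'(\xi)(x-c)^2/\eps}{m(x)}\ \longrightarrow\ \frac{1+\frac12m'(c)s^2}{m(c)}=(y^*)^\beta+K_0s^2\,.
$$
This limit is bounded away from zero, so by \eqref{eq:scalar}
$$
\sqrt\eps\,(t_\eps^+-t_\eps^-)=\int_{I_\eps}\frac{\sqrt\eps\,dx}{(1-x)\,g_\eps(x)}=\int_{-1}^1\frac{\eps\,ds}{(1-x)\,g_\eps(x)}\ \longrightarrow\ \frac1{y^*}\int_{-1}^1\frac{ds}{(y^*)^\beta+K_0s^2}\,.
$$
These integrals do not involve $x_0$. Next, $g_\eps''(x)$ is jointly continuous in $(\eps,x)$ and $U(c)=U'(c)=0$, so
$$
K_\eps\ \longrightarrow\ \frac{g_0''(c)}2=\frac{U''(c)}{2m(c)}=\frac{m'(c)}{2m(c)}=K_0\,.
$$
This proves both equalities in \eqref{eq:sharp}. The strict inequality holds because $y^*<1$ and $s^2\le1$, and it implies \eqref{eq:bound} for all small $\eps$.
\end{proof}

Both theorems of \cite{WCCM} are now proved. We add two complements, neither of which was used above.

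\begin{remark}
The bound \eqref{eq:bound} holds in fact for every $\eps>0$ for which $\hat x_\eps$ exists and $I_\eps\subset[0,1)$. Moreover, $K_\eps$ may be replaced by any $K\ge0$ such that $g_\eps(x)\le g_\eps(\hat x_\eps)+K(x-\hat x_\eps)^2$ on $I_\eps$. (By Taylor's formula at the minimum point $\hat x_\eps$, $K_\eps$ is one such constant.) Indeed, the two expressions in \eqref{eq:gprime} vanish at $\hat x_\eps$, so
$$
g_\eps(\hat x_\eps)=\hat x_\eps-c\le\frac1{m(c)}\int_c^{\hat x_\eps}m(u)\,du=(y^*)^\beta\eps\,.
$$
This is the height estimate of \cite[Lemma~4.1(iv)]{WCCM}, and one can finish as in that paper: the window has length $2\sqrt\eps$, and on it $\dot x\le g_\eps(x)\le\big((y^*)^\beta+K\big)\eps$.
\end{remark}

\begin{remark}
The same rescaling measures the whole latent period. Fix $0\le x_1<c<x_2<1$. A trajectory of level $\eps>0$ with $x_0\le x_1$ goes from $x_1$ to $x_2$ in time $T_\eps=\int_{x_1}^{x_2}\frac{dx}{(1-x)g_\eps(x)}$. Substituting $x=c+\sqrt\eps\,s$ and using \eqref{eq:U}, we get
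$$
\sqrt\eps\,T_\eps=\int_{(x_1-c)/\sqrt\eps}^{(x_2-c)/\sqrt\eps}\frac{(1-x)^{-\beta-1}\,ds}{1+\frac12m'(\xi)s^2}\ \xrightarrow{\ \eps\to0^+\ }\ \int_\R\frac{ds}{(y^*)^{\beta+1}+\frac\beta2s^2}=\pi\sqrt{\frac{2}{\beta\,(y^*)^{\beta+1}}}\,.
$$
Dominated convergence applies because $m'\ge\beta$, so that the integrand is at most $(1-x_2)^{-\beta-1}/(1+\beta s^2/2)$. The limit does not depend on $x_1$ or $x_2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For $\beta>\gamma$, the convergence and incubation theorems of Wang, Cianfanelli, Como and Mei both follow from the identity $\frac{d}{dt}(my)=(x-c)\,\dot m$. It shows that, on an orbit with $x<1$, support grows at a speed equal to a positive factor times $\eps+U(x)$, where $U$ is a single well with a quadratic minimum at the tipping point. Whether $\eps+U$ vanishes ahead of the initial state decides between stagnation and outbreak. When $\eps$ is small and positive, the bottom of the well is a saddle-node bottleneck, and incubation is the slow passage through it.

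\begin{thebibliography}{9}

\bibitem{KM}
W.~O. Kermack and A.~G. McKendrick.
\newblock A contribution to the mathematical theory of epidemics.
\newblock \emph{Proceedings of the Royal Society of London, Series A}, 115(772):700--721, 1927.

\bibitem{Kuehn}
C.~Kuehn.
\newblock Scaling of saddle-node bifurcations: degeneracies and rapid quantitative changes.
\newblock \emph{Journal of Physics A: Mathematical and Theoretical}, 42(4):045101, 2009.

\bibitem{PDL}
R.~Pagliara, B.~Dey, and N.~E. Leonard.
\newblock Bistability and resurgent epidemics in reinfection models.
\newblock \emph{IEEE Control Systems Letters}, 2(2):290--295, 2018.

\bibitem{PL}
R.~Pagliara and N.~E. Leonard.
\newblock Adaptive susceptibility and heterogeneity in contagion models on networks.
\newblock \emph{IEEE Transactions on Automatic Control}, 66(2):581--594, 2021.

\bibitem{Strogatz}
S.~H. Strogatz.
\newblock \emph{Nonlinear Dynamics and Chaos}.
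\newblock Addison-Wesley, Reading, MA, 1994.

\bibitem{WCCM}
R.~Wang, L.~Cianfanelli, G.~Como, and W.~Mei.
\newblock A minimal dynamical model for incubation--outbreak transitions in social norm diffusion.
\newblock arXiv:2607.25586, 2026.

\end{thebibliography}

\end{document}
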